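# Sharp Growth Rates for the Number of Equilibria in Distributionally Robust Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributionally robust games of Loizou, the players know a polyhedral support, the mean and a bound on the mean absolute deviation of the payoffs. Each player minimises a worst-case Conditional Value at Risk. We study how many isolated equilibria such a game can have.

Fix the numbers of players and actions, let $d$ be the number of payoff entries, and let $r\ge1$ players be risk averse. For supports given by $k$ inequalities, the maximum is $\Theta(k^{r\lfloor d/2\rfloor})$. If instead each payoff lies in its own interval, then for a fixed number $N$ of risk-averse players with $n$ actions each, the maximum is $(n!)^{N(N-1)+o(1)}$. The interval examples are degenerate, but other interval games have $(n!)^{(N-1)^2-o(1)}$ equilibria that survive all small perturbations. All these games have a unique equilibrium when the players are risk neutral.

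It follows that, for fixed $N$ and $k=O(d)$, Loizou's multilinear description of the equilibrium set has optimal worst-case size, up to a constant factor, among polynomial systems of bounded degree.

## 1 Introduction

The more equilibria a game has, the less it predicts and the harder it is to solve completely. For the complete-information games of Nash [17], the possible multiplicity has been studied closely. A nondegenerate $n\times n$ bimatrix game can have roughly $2.414^n$ equilibria [20] and has at most roughly $2.598^n$ [11]. See [10] for non-square games and [15] for more players. With a fixed number of players, the growth is exponential in $n$.

Payoff uncertainty need not change this. Without private information, a Bayesian game of Harsanyi [9] is the Nash game of its mean payoffs. In the robust games of Aghassi and Bertsimas [1], each player guards against the worst payoff array in a given set. If that set is a product of intervals, one again obtains a Nash game. For other sets, examples in [1, 7] show that the number of equilibria can change.

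In 2015 Loizou [12, 13] introduced finite distributionally robust games in which each player has his own risk level. He showed that the equilibrium set is a projection of the solution set of a multilinear system. He also found three special cases that reduce to Nash games with the same actions. His main experiment [12, Section 5.2] asks how the number of equilibria responds to the risk levels when the ambiguity set is fixed, and it reports up to seven numerical solutions in a $2\times2$ game.

Existence of equilibria was later established in [18]. For related data-driven games, Gangwani and Sinha [8] obtained complexity classifications and two-player examples with only irrational equilibria. We know of no earlier bounds on the worst-case growth of the number of equilibria in Loizou's model. In this paper we determine that growth and deduce limits on how far his multilinear system and his reductions to Nash games can be improved.

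### 1.1 Structure and Contributions of the Paper

Our lower bounds count isolated equilibria. Our upper bounds count all connected components of the equilibrium set.

- Section 2 recalls the model and three counting tools.
- Section 3 proves the order $\Theta(k^{r\lfloor d/2\rfloor})$ for fixed numbers of players and actions. For $2\times2$ games it is $\Theta(k^4)$ with one risk-averse player and $\Theta(k^8)$ with two.
- Section 4 treats interval supports with all players risk averse. It proves the rate $(n!)^{N(N-1)+o(1)}$ for fixed $N$, and the lower bound $(n!)^{(N-1)^2-o(1)}$ for equilibria that survive perturbation. In these examples the associated Bayesian and robust games are solved by strictly dominant actions.
- Section 5 derives lower bounds on the size of any bounded-degree polynomial system, or any bimatrix game, that represents all the equilibria.
- Section 6 concludes and lists what remains open.

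### 1.2 Notation

- There are $N\ge2$ players, indexed modulo $N$. Player $i$ has $a_i\ge2$ actions and mixed strategy $x^i$. The set of mixed profiles is $S$.
- For a pure profile $\mathbf j=(j_1,\dots,j_N)$, put $x_{\mathbf j}=\prod_l x^l_{j_l}$ and $x^{-i}_{\mathbf j}=\prod_{l\ne i}x^l_{j_l}$.
- A payoff array $P=(P^i_{\mathbf j})$ is a vector in $\mathbb R^d$, where $d=N\prod_i a_i$. Expected payoffs are $\pi_i(P;x)=\sum_{\mathbf j}P^i_{\mathbf j}x_{\mathbf j}$.
- We write $[t]^+=\max\{t,0\}$. "Component" means connected component.

## 2 Mathematical Background

In this section we put the model in a form suited to counting and state the results we quote.

### 2.1 Distributionally Robust Games

The data are a polytope $\mathcal U\subset\mathbb R^d$ defined by $k$ linear inequalities, a mean $m\in\mathcal U$, a number $s\ge0$ and risk levels $\varepsilon_i\in(0,1]$. The ambiguity set of [12] is
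$$\mathcal F=\{Q:\ Q[\tilde P\in\mathcal U]=1,\ \ \mathbb E_Q\tilde P=m,\ \ \mathbb E_Q\|\tilde P-m\|_1\le s\}.$$
A profile is an *equilibrium* if each $x^i$ maximises
$$u_i(x)=-\sup_{Q\in\mathcal F}\ Q\text{-CVaR}_{\varepsilon_i}[-\pi_i(\tilde P;x)]$$
given $x^{-i}$. Player $i$ is *risk averse* if $\varepsilon_i<1$ and *risk neutral* otherwise.

The *mean game* is the Nash game with payoffs $m$. It is the game played when everyone is risk neutral, and also the Bayesian game of every $Q\in\mathcal F$. The *robust game* has payoffs $\min_{P\in\mathcal U}\pi_i(P;x)$.

The next lemma is implicit in the dual linear program in the proof of [12, Theorem 4.2.1]. Put $\Gamma_i=s/(2\varepsilon_i)$.

**Lemma 2.1** *(Worst-case payoffs).* We have $u_i(x)=\min_{P\in K_i}\pi_i(P;x)$, where $K_i=\{m\}$ if $\varepsilon_i=1$, and otherwise
$$K_i=\Big\{P\in\mathcal U:\ m+\tfrac{\varepsilon_i}{1-\varepsilon_i}(m-P)\in\mathcal U,\ \ \|P-m\|_1\le\Gamma_i\Big\}.$$

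*Proof.* The risk-neutral case is immediate, so let $\varepsilon=\varepsilon_i<1$. We use the dual formula [19]
$$\mathrm{CVaR}_\varepsilon(L)=\max\{\mathbb E[\phi L]/\varepsilon:\ 0\le\phi\le1,\ \mathbb E\phi=\varepsilon\}.$$
Given $Q\in\mathcal F$ and such a $\phi$, the points $P=\mathbb E[\phi\tilde P]/\varepsilon$ and $P'=\mathbb E[(1-\phi)\tilde P]/(1-\varepsilon)$ lie in $\mathcal U$ and satisfy $\varepsilon P+(1-\varepsilon)P'=m$. By Jensen's inequality,
$$2\varepsilon\|P-m\|_1=\varepsilon\|P-m\|_1+(1-\varepsilon)\|P'-m\|_1\le s.$$
Hence $P\in K_i$. Conversely, each $P\in K_i$ arises from the distribution with mass $\varepsilon$ at $P$ and mass $1-\varepsilon$ at $m+\frac{\varepsilon}{1-\varepsilon}(m-P)$. ∎

Thus $u_i$ is concave in $x^i$, so a local best response is a best response. By the minimax theorem:

**(BR)** $x^i$ is a best response if and only if some minimiser $P$ of $\pi_i(\cdot\,;x)$ over $K_i$ makes $x^i$ a maximiser of $\pi_i(P;x^{-i},\cdot)$.

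### 2.2 Counting Tools

**(T1)** A subset of $\mathbb R^v$ defined by $c$ weak inequalities and any number of equations, all of degree at most $\kappa\ge2$, has at most $(2\kappa)^{v+c}$ components. This follows from Milnor's bound $\kappa(2\kappa-1)^{v-1}$ for real algebraic sets [16] by adding squared slack variables.

In particular, the equilibrium set of an $N$-player Nash game has at most $(2N)^{3\sum_i a_i}$ components, even if the game is degenerate.

**(T2)** A list of $H$ polynomials of degree at most $\kappa$ in $v$ variables, with $H\ge v\ge2$, takes at most $(50\kappa H/v)^v$ sign vectors in $\{-1,0,1\}^H$ [14, Theorem 6.2.1].

**(T3)** For fixed $d$, a polytope of dimension at most $d$ with at most $k$ facets has $O(k^{\lfloor d/2\rfloor})$ complete flags of faces. This is the dual form of the theorem that cyclic polytopes maximise all flag numbers [6].

## 3 Games with Polyhedral Support

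In this section the numbers of players and actions are fixed and the support becomes more complex. Each risk-averse player contributes a factor of order $k^{\lfloor d/2\rfloor}$.

**Theorem 3.1** *(Number of equilibria for polyhedral supports).* Fix $N$, the numbers $a_i$, and risk levels of which exactly $r\ge1$ are below $1$.

1. If $\mathcal U$ is defined by $k$ inequalities, the equilibrium set has $O(k^{r\lfloor d/2\rfloor})$ components. The constant depends only on $N$ and the $a_i$.
2. For every $k\ge4rd$, some game whose support is defined by at most $k$ inequalities has at least $\lfloor k/(2rd)\rfloor^{\,r\lfloor d/2\rfloor}$ isolated equilibria, while its mean game has exactly one equilibrium.

### 3.1 The Upper Bound

*Proof of Theorem 3.1(1).* For a risk-averse player, $K=K_i$ is defined by at most $2k+2^d$ inequalities. For a face $F$ of $K$, let $\mathcal N(F)$ be the cone of linear functionals whose minimum over $K$ is attained on all of $F$. Choose relative interior points $c_F\in F$ and $\nu_F\in\mathcal N(F)$.

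For a complete flag $F_0\subset\dots\subset F_e=K$ and $0\le h\le e$, form the product
$$\operatorname{conv}(c_{F_0},\dots,c_{F_h})\times\big(\mathcal N(K)+\operatorname{cone}(\nu_{F_h},\dots,\nu_{F_{e-1}})\big).$$
By barycentric subdivision of the faces and their normal cones, the union of these products is $\bigcup_F F\times\mathcal N(F)$. This is exactly the set of pairs consisting of a point of $K$ and a functional that it minimises. By (T3) there are $O(k^{\lfloor d/2\rfloor})$ products, and each is defined by $O(d)$ linear conditions.

Choose one product for each risk-averse player. Consider the tuples consisting of $x\in S$ and one array per player that satisfy (BR), with each risk-averse player's array and functional $\pi_i(\cdot\,;x)$ lying in the chosen product. By (T1), this set has a number of components bounded independently of $k$. The equilibrium set is the union of the projections of these $O(k^{r\lfloor d/2\rfloor})$ sets. ∎

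### 3.2 A Polyhedron over a Parabola

We need a polyhedron with few facets whose planar shadow has many vertices on a parabola. Polytopes of this kind are due to Bach, Disser, Huiberts and Mosis [3], who build on deformed products [2]. We need an unbounded variant, and we prove it directly by a folding argument in the spirit of [4].

Let $p=\lfloor d/2\rfloor$, let $q\ge2$ be an integer, and put $M=q^p$ and $\mathcal T=\{(\nu+\frac12)/M:\ \nu=0,\dots,M-1\}$. Name the coordinates of $z\in\mathbb R^d$ as $t_1,v_1,\dots,t_p,v_p$, with a further coordinate $v_0$ if $d$ is odd. Let $\rho$ be the vector whose $v$-coordinates are $1$ and whose $t$-coordinates are $0$.

**Lemma 3.2.** There is a polyhedron $\Pi\subset\mathbb R^d$, defined by at most $p(q+1)+1$ inequalities, with the following properties.

1. The vector $\rho$ is interior to the recession cone of $\Pi$.
2. For each $t\in\mathcal T$ there is $z(t)\in\Pi$ with $t_p=t$ and $v_p=t^2$. It is the unique minimiser of $v_p-2yt_p$ over $\Pi$ whenever $|y-t|<1/(2M)$.

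*Proof.* Put $t_0=\frac12$. Set $v_0=\frac14$ if $d$ is even, and impose $v_0\ge\frac14$ if $d$ is odd. For $y\in[0,1]$ define
$$E_h(y)=v_h-2yt_h+y^2,\qquad \Lambda(y)=\operatorname{dist}(qy,2\mathbb Z),\qquad F_h(y)=q^2E_h(y)-E_{h-1}(\Lambda(y)).$$
The remaining inequalities defining $\Pi$ are $F_h(\ell/q)\ge0$ for $1\le h\le p$ and $0\le\ell\le q$. They are linear in $z$. Every slack increases strictly along $\rho$, which proves (1).

On each interval $[\ell/q,(\ell+1)/q]$, the quadratic terms of $F_h$ cancel, so $F_h$ is affine in $y$. Hence $F_h\ge0$ on $[0,1]$ for $z\in\Pi$. With $y_h=\Lambda^{p-h}(y)$, telescoping gives
$$M^2E_p(y)=(y_0-\tfrac12)^2+(v_0-\tfrac14)+\sum_{h=1}^p q^{2h-2}F_h(y_h).$$
Let $|y-t|<1/(2M)$. Since $y_0=\operatorname{dist}(My,2\mathbb Z)$, we have $|y_0-\frac12|=M|y-t|$. Therefore $E_p(y)\ge(y-t)^2$.

Define $z(t)$ by $t_h=\Lambda^{p-h}(t)$ and $v_h=t_h^2$. It lies in $\Pi$ because $\Lambda$ is $q$-Lipschitz, and it attains equality.

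Conversely, equality forces $v_0=\frac14$ and $F_h(y_h)=0$ for all $h\ge1$. No such $y_h$ is a multiple of $1/q$, since otherwise $y_0\in\{0,1\}$. So $F_h$ vanishes on the whole interval containing $y_h$. This determines $E_h$ from $E_{h-1}$, and uniqueness follows. ∎

### 3.3 The Lower Bound

All players share one support. We build it from one copy of $\Pi$ per risk-averse player, placed so that no copy cuts off the useful vertices of another.

*Proof of Theorem 3.1(2).* Take $q=\lfloor k/(2rd)\rfloor\ge2$ and $\eta=1/(4M)$. Write
$$\xi_i=x^i_1,\qquad \omega_i=\sum_{j\ge3}x^i_j,\qquad \zeta_i=(1-\eta)\xi_{i+1}+\eta\xi_i.$$
Let $e_i,f_i,o_i$ be the arrays that pay zero to the other players and satisfy
$$\pi_i(e_i;x)=1,\qquad \pi_i(f_i;x)=-2\zeta_i,\qquad \pi_i(o_i;x)=2\eta\xi_i\xi_{i+1}-\omega_i.$$

**Step 1: a copy of $\Pi$ for each risk-averse player $i$.** Take the basis of $\mathbb R^d$ consisting of $\rho$, the unit vector of $t_p$, and a basis of $\{v_p=t_p=0\}$. Also extend $f_i,e_1,\dots,e_N$ to a basis of the payoff space.

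For $\delta>0$ define an isomorphism $B_i$ as follows. It sends $\rho$ to $e_i$ and the unit vector of $t_p$ to $f_i$. It sends $N-1$ further basis vectors to the arrays $e_l/\delta$, $l\ne i$. It sends the rest to $\delta$ times the remaining basis arrays. Then
$$\pi_i(B_iz;x)=v_p-2\zeta_it_p+\delta\beta_i(z;x),\tag{1}$$
where $\beta_i$ is linear in $z$, multilinear in $x$ and independent of $\delta$.

We have $B_i^{-1}e_i=\rho$, and $B_i^{-1}e_l\to0$ as $\delta\to0$ for $l\ne i$. So, for small $\delta$,
$$e_i-e_l\ \ (l\ne i)\ \text{ and }\ e:=\textstyle\sum_l e_l\ \text{ are interior to the recession cone of }B_i\Pi.\tag{2}$$

**Step 2: local Nash games.** Choose $t^i\in\mathcal T$ for each risk-averse player, and put $t^i=\frac12$ for the others. There are $M^r$ such tuples $\mathbf t$.

Let $G(\mathbf t)$ be the Nash game in which a risk-averse player receives $\pi_i(o_i+B_iz(t^i);x)$ and a risk-neutral player receives $2\eta\xi_i(\xi_{i+1}-\frac12)-\omega_i$. By (1), up to terms independent of $x^i$, every player receives
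$$2\eta\,\xi_i(\xi_{i+1}-t^i)-\omega_i$$
plus $\delta$ times a fixed multilinear function.

For $\delta=0$, the profile $x(\mathbf t)$ with $\xi_{i+1}=t^i$ and $\omega_i=0$ is an equilibrium. There, actions $1$ and $2$ have positive probability and all other actions are strictly worse. The Jacobian of the $N$ indifference equations is $2\eta$ times a permutation matrix. By the implicit function theorem, for small $\delta$ the game $G(\mathbf t)$ has an isolated equilibrium $x_\delta(\mathbf t)$, which tends to $x(\mathbf t)$ as $\delta\to0$.

At $x(\mathbf t)$ we have $|\zeta_i-t^i|\le\eta<1/(2M)$. A unique minimiser of a linear function over a polyhedron remains a minimiser under small changes of that function. By (1) and Lemma 3.2, there is therefore a neighbourhood $O(\mathbf t)$ of $x(\mathbf t)$ such that, for all small $\delta$ and all risk-averse $i$,
$$z(t^i)\text{ minimises }\pi_i(B_iz;x)\text{ over }\Pi\qquad\text{for all }x\in O(\mathbf t).\tag{3}$$
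Take these neighbourhoods open and disjoint. Fix $\delta$ so that (2) and (3) hold and $x_\delta(\mathbf t)\in O(\mathbf t)$ for all $\mathbf t$.

**Step 3: the common ambiguity set.** For risk-averse $i$ and $t\in\mathcal T$, put
$$C_i=o_i+B_i\Pi-Le_i,\qquad P^{i,t}=o_i+B_iz(t)-Le_i.$$
For another risk-averse player $l$, the condition $P^{i,t}\in C_l$ says that a fixed vector plus $L(e_l-e_i)$ lies in $B_l\Pi$. By (2), this holds for all $i,l,t$ once $L$ is large. Fix such an $L$.

Let $m_0$ give the risk-neutral players their payoffs from Step 2, and give each risk-averse player the payoff $\xi_i$. Put $m=m_0+L'e$. By (2), for large $L'$ the point $m$ and all the points $m+\frac{\varepsilon_i}{1-\varepsilon_i}(m-P^{i,t})$ lie in every $C_l$.

Let $\mathcal U$ be the intersection of the $C_l$ with a simplex containing these points and all the $P^{i,t}$. It is defined by at most
$$r\big(p(q+1)+1\big)+d+1\le2rdq\le k$$
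inequalities. Choose $s$ so large that $\|P^{i,t}-m\|_1\le\Gamma_i$ for all $i$ and $t$.

Now $P^{i,t}\in K_i\subseteq C_i$. By (3), the payoffs $u_i$ agree on $O(\mathbf t)$ with those of $G(\mathbf t)$, up to constants. By concavity, the two games have the same equilibria there. This gives $M^r$ isolated equilibria.

In the mean game, action $1$ is strictly dominant for each risk-averse player. It is the unique best response of a risk-neutral player $i$ when $\xi_{i+1}=1$. Going backwards around the cycle shows that the equilibrium is unique. ∎

**Remark 3.1.** Both proofs remain valid with $\mathcal U$ in place of every $K_i$. So for the polyhedral robust games of [1], with fixed numbers of players and actions, the maximum is $\Theta(k^{N\lfloor d/2\rfloor})$.

## 4 Games with Interval Support

We now let every player have $n$ actions and take $\mathcal U=\{P:\underline P\le P\le\overline P\}$. We call this an *interval game*. Its mean game and its robust game are both Nash games, so for fixed $N$ they have only $2^{O(n)}$ equilibrium components. The distributionally robust game can have far more.

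**Theorem 4.1** *(Number of equilibria for interval supports).*

1. For any risk levels, the equilibrium set of an interval game has at most $(5N)^{10Nn}\,n^{N(N-1)n}$ components.
2. Let all $\varepsilon_i<1$, let $s>0$, and let $R\ge1$ be an integer with $n\ge2R+3$. Some interval game with these parameters has at least $R^{N(N-1)(n-2-2R)}$ isolated equilibria, although each player has a strictly dominant action in both the mean game and the robust game.

Taking $R=\lfloor n/\log n\rfloor$ shows that, for fixed $N$ and risk-averse players, the maximum number of isolated equilibria is $(n!)^{N(N-1)+o(1)}$. The examples in part (2) rely on exact ties. The next theorem shows that factorial growth does not.

**Theorem 4.2** *(Equilibria that survive perturbation).* Fix $N$, risk levels $\varepsilon_i<1$ and $s>0$. As $n\to\infty$, there are interval games with the dominance property of Theorem 4.1(2) and at least $(n!)^{(N-1)^2-o(1)}$ isolated equilibria. The same lower bound holds for the number of components in every interval game whose data $(\underline P,\overline P,m,s,\varepsilon)$ are sufficiently close to theirs.

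In Lemma 2.1, it never helps the minimiser to raise a payoff of player $i$ or to change a payoff of another player. Hence
$$u_i(x)=\pi_i(m;x)-\max\Big\{\sum_{\mathbf j}D_{\mathbf j}x_{\mathbf j}:\ 0\le D\le w^i,\ \sum_{\mathbf j}D_{\mathbf j}\le\Gamma_i\Big\},\tag{4}$$
where, entry by entry,
$$w^i=\min\Big\{m^i-\underline P^i,\ \tfrac{1-\varepsilon_i}{\varepsilon_i}\big(\overline P^i-m^i\big)\Big\}.$$
This is a budgeted uncertainty set of the kind studied by Bertsimas and Sim [5]. For feasible $D$, put
$$\gamma_j=\sum_{\mathbf j:\,j_i=j}(m^i_{\mathbf j}-D_{\mathbf j})\,x^{-i}_{\mathbf j},\qquad \bar D_j=\sum_{\mathbf j:\,j_i=j}D_{\mathbf j}.$$
As in (BR), $x^i$ is a best response exactly when some maximiser $D$ in (4) satisfies
$$\gamma_j\le\sum_l x^i_l\gamma_l\qquad\text{for all }j.\tag{5}$$

### 4.1 The Upper Bound

*Proof of Theorem 4.1(1).*

**Step 1: witnesses.** For $z=(x,\theta,\tau)\in S\times\mathbb R^N\times\mathbb R^{Nn}$, put $f^i_{\mathbf j}(z)=x^{-i}_{\mathbf j}-\tau^i_{j_i}$. Call $z$ a *witness* if, for every $i$, some $D$ with $0\le D\le w^i$ satisfies (5) and
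$$D_{\mathbf j}=w^i_{\mathbf j}\ \text{ if }f^i_{\mathbf j}>0,\qquad D_{\mathbf j}=0\ \text{ if }f^i_{\mathbf j}<0,\tag{6}$$
$$\theta_i\ge0,\quad \sum_j\bar D_j\le\Gamma_i,\quad \theta_i\Big(\Gamma_i-\sum_j\bar D_j\Big)=0,\quad (x^i_j\tau^i_j-\theta_i)(x^i_j+\bar D_j)=0\ \ \forall j.\tag{7}$$
We claim that $x$ is an equilibrium if and only if it extends to a witness.

By linear programming duality, a feasible $D$ is optimal in (4) exactly when it has a threshold $\theta_i\ge0$. This means that $D_{\mathbf j}=w^i_{\mathbf j}$ where $x_{\mathbf j}>\theta_i$, that $D_{\mathbf j}=0$ where $x_{\mathbf j}<\theta_i$, and that the budget is exhausted if $\theta_i>0$.

Suppose $z$ is a witness. If $x^i_j>0$, then $x_{\mathbf j}-\theta_i=x^i_jf^i_{\mathbf j}$ for all profiles with $j_i=j$. If $x^i_j=0$, then $\theta_i=0$ or $\bar D_j=0$. In either case the threshold rule holds, so $x$ is an equilibrium.

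Conversely, at an equilibrium take an optimal $D$ satisfying (5), with threshold $\theta_i$. If $x^i_j>0$, put $\tau^i_j=\theta_i/x^i_j$. If $x^i_j=0$, then $\theta_i\bar D_j=0$. In this case redistribute $\bar D_j$ greedily over the profiles with $j_i=j$, in decreasing order of $x^{-i}_{\mathbf j}$. This gives (6) for a suitable $\tau^i_j$. It does not increase $\gamma_j$ or change the right side of (5). The claim follows.

**Step 2: sign vectors.** Fix the supports of $x^1,\dots,x^N$. At a witness, if $j_i$ is in the support of $x^i$, then $f^i_{\mathbf j}$ has the sign of $x_{\mathbf j}-\theta_i$. So the signs depend on only $n$ variables per player: all but one of his positive probabilities, the number $\theta_i$, and the $\tau^i_j$ of his unused actions.

Apply (T2) to these $Nn^N$ polynomials of degree at most $N$, and sum over the at most $2^{Nn}$ choices of supports. The witnesses have at most $(100Nn^{N-1})^{Nn}$ sign vectors $\chi=(\operatorname{sign}f^i_{\mathbf j})$.

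**Step 3: a small system for each sign vector.** Fix $\chi$. All profiles with $j_i=j$ and $\chi^i_{\mathbf j}=0$ have $x^{-i}_{\mathbf j}=\tau^i_j$, so only the total of $D$ over them matters. Call this total $\Delta^i_j$. With sums over profiles having $j_i=j$, define $\mathcal Z_\chi$ as the set of $(z,\Delta)$ such that:

- $x\in S$, and $f^i_{\mathbf j}=0$ whenever $\chi^i_{\mathbf j}=0$;
- $0\le\Delta^i_j\le\sum_{\chi^i_{\mathbf j}=0}w^i_{\mathbf j}$;
- (5) and (7) hold with
$$\bar D_j=\Delta^i_j+\sum_{\chi^i_{\mathbf j}=1}w^i_{\mathbf j},\qquad \gamma_j=\sum m^i_{\mathbf j}x^{-i}_{\mathbf j}-\sum_{\chi^i_{\mathbf j}=1}w^i_{\mathbf j}x^{-i}_{\mathbf j}-\tau^i_j\Delta^i_j.$$

The strict sign conditions are deliberately omitted. There are $3Nn+N$ variables and $4Nn+2N$ inequalities, and all degrees are at most $N+1$. By (T1), $\mathcal Z_\chi$ has at most $(2N+2)^{9Nn}$ components.

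Every witness with sign vector $\chi$ lifts to $\mathcal Z_\chi$. Conversely, if $(z,\Delta)\in\mathcal Z_\chi$ and all $\chi^i_{\mathbf j}f^i_{\mathbf j}(z)\ge0$, then $z$ is a witness: spread each $\Delta^i_j$ over the corresponding entries.

**Step 4: counting components.** Given a component $C$ of the equilibrium set, choose a witness over $C$ whose sign vector $\chi$ has as many zeros as possible. Let $\mathcal Z'$ be the component of $\mathcal Z_\chi$ containing a lift of it. Being semialgebraic, $\mathcal Z'$ is path connected.

Follow any path in $\mathcal Z'$ from this lift. If a further $f^i_{\mathbf j}$ vanished along it, the path would consist of witnesses up to and including the first such point. That point would be a witness over $C$ with more zeros, which is impossible. So $\mathcal Z'$ consists of lifts of witnesses and projects into $C$.

Hence the pair $(\chi,\mathcal Z')$ determines $C$. The number of components is at most
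$$(100Nn^{N-1})^{Nn}(2N+2)^{9Nn}\le(5N)^{10Nn}n^{N(N-1)n}.\qquad∎$$

### 4.2 An Auxiliary Class of Games

Both lower bounds are first built in a simpler model without simplex constraints.

**Definition 4.1** *(Hinge game).* Player $i$ chooses positive numbers $X^i_1,\dots,X^i_{n-2}$, and $X^i_0=1$. With $X_{\mathbf j}=\prod_lX^l_{j_l}$, his payoff is
$$V_i(X)=\sum_{\mathbf j}c^i_{\mathbf j}X_{\mathbf j}+\sum_{\mathbf j}b^i_{\mathbf j}\min\{X_{\mathbf j},1\},\qquad b^i_{\mathbf j}\ge0,$$
where $\mathbf j$ ranges over $\{0,\dots,n-2\}^N$. Equilibria are in pure strategies.

Note that $V_i$ is a sum of concave functions, each depending on at most one variable of player $i$.

**Lemma 4.3** *(Embedding).* Let $\mathcal E$ be a finite set of isolated equilibria of a hinge game, let all $\varepsilon_i<1$, and let $s>0$. Some interval game with these parameters and $n$ actions per player has at least $|\mathcal E|$ isolated equilibria. Each player has a strictly dominant action in its mean game and its robust game.

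*Proof.* Use the actions $0,1,\dots,n-2$ and a further action $*$. Totally mixed profiles are parametrised by the ratios $X^i_j=x^i_j/x^i_0$. Define
$$\widehat V_i=V_i+X^{i+1}_*-Z+B\sum_{\mathbf j:\,j_i=*}\big(\min\{X_{\mathbf j},1\}-1\big),\qquad B>0.$$
Extend each $X\in\mathcal E$ by $X^{i+1}_*=Z-V_i(X)$. Fix $Z$ so large that, at the extended points, every monomial containing a $*$ exceeds $1$. The last sum then vanishes near these points.

**Realising the payoffs.** Let $\mathbf 0=(0,\dots,0)$. Since $\min\{t,1\}=t-[t-1]^+$, we can write
$$\widehat V_i=\sum_{\mathbf j}\mu_{\mathbf j}X_{\mathbf j}-\sum_{\mathbf j\ne\mathbf 0}w^i_{\mathbf j}[X_{\mathbf j}-1]^+,\qquad w^i_{\mathbf j}\ge0.$$
Put $w^i_{\mathbf 0}=\Gamma=\sum_{\mathbf j\ne\mathbf 0}w^i_{\mathbf j}>0$. With budget $\Gamma$, the entries $D_{\mathbf j}$, $\mathbf j\ne\mathbf 0$, in (4) can be chosen independently, and the unused budget goes to $D_{\mathbf 0}$. The maximum is therefore
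$$\Gamma x_{\mathbf 0}+\sum_{\mathbf j\ne\mathbf 0}w^i_{\mathbf j}[x_{\mathbf j}-x_{\mathbf 0}]^+.$$
Let $m^i$ be $\mu$ with $\Gamma$ added at $\mathbf 0$. Multiply $m^i$, $w^i$ and $\Gamma$ by the constant $\lambda_i>0$ that makes the budget equal to $\Gamma_i$. Then (4) becomes
$$u_i(x)=\lambda_i\,x_{\mathbf 0}\,\widehat V_i(X).\tag{8}$$
This identity holds for all positive vectors $x^l$, normalised or not. The weights $w^i$ are produced by the intervals
$$\Big[m^i_{\mathbf j}-L,\ \ m^i_{\mathbf j}+\tfrac{\varepsilon_i}{1-\varepsilon_i}w^i_{\mathbf j}\Big],\qquad L\ge\max_{i,\mathbf j}w^i_{\mathbf j}.$$

**Dominance.** Before rescaling, the $B$-term adds $B$ to $\mu_{\mathbf j}$ whenever $j_i=*$. It also subtracts $Bn^{N-1}$ from $\mu_{\mathbf 0}$ and adds the same amount to $\Gamma$. So its only effect on $m^i$ is a bonus $B$ for playing $*$. For large $B$, this action is strictly dominant in the mean game. The robust game is the mean game minus $L$.

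**Equilibria.** For fixed opponents, $u_i$ is a positive multiple of $\widehat V_i/\sum_jX^i_j$. Near an extended point, the numerator equals $V_i+X^{i+1}_*-Z$, which does not depend on $X^i_*$. Varying $X^i_*$ shows that the numerator must vanish at a local maximum. Given that it vanishes, the ratio is locally maximal exactly when $V_i$ is.

Local best responses are global in both games. So the nearby equilibria are exactly the equilibria of the hinge game, extended by $X^{i+1}_*=Z-V_i(X)$. Each extended point is therefore an isolated equilibrium. ∎

We also need one elementary function. For a grid $0=t_0<t_1<\dots<t_M<t_{M+1}=\infty$, put
$$b_\nu=1-\frac{t_\nu}{t_{\nu+1}}>0,\qquad \varphi(y)=\sum_{\nu=1}^M b_\nu\min\{y/t_\nu,1\}.$$
By telescoping, $\varphi$ has slope $1/t_\nu$ on $(t_{\nu-1},t_\nu)$ and slope $0$ beyond $t_M$. This gives the following property.

**(G)** For $y>0$, every supergradient $\sigma$ of $\varphi$ at $y$ satisfies $y\sigma\le1$. Equality holds exactly when $y$ is a grid point and $\sigma$ is the left derivative.

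### 4.3 The Lower Bound

By (G), a single equation can force many variables onto a grid at once. Each player will impose such an equation on the next player.

*Proof of Theorem 4.1(2).* Put $T=n-2-2R$ and $M=R^{N-1}$. Player $i$ has variables $G^i_\alpha,H^i_\alpha$ for $1\le\alpha\le R$, and $Y^i_\beta$ for $1\le\beta\le T$. Let $g^i_\alpha=p_i^{-\alpha}$, where $p_i$ is the $i$-th prime.

For each player $l$, there are $M$ monomials formed by taking one $G$-variable from every other player. Their values at $G=g$ are distinct. List them as $J^l_1,\dots,J^l_M$, with values $1/t^l_1>\dots>1/t^l_M$. Let $b^l_\nu$ and $\varphi^l$ be the weights and the function of this grid. Define
$$\begin{aligned}V_i={}&\sum_{\beta,\nu}b^{i+1}_\nu\min\{J^{i+1}_\nu Y^{i+1}_\beta,1\}-\sum_\alpha G^i_\alpha(H^{i+1}_\alpha-1)\\&+\sum_\alpha H^i_\alpha(G^{i-1}_\alpha-g^{i-1}_\alpha)+Y^i_1\Big(\sum_\alpha g^i_\alpha(H^{i+1}_\alpha-1)-T\Big).\end{aligned}$$
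No monomial contains two variables of one player, so this is a hinge game.

The payoff $V_i$ is linear in $H^i_\alpha$ and $Y^i_1$, and it is independent of the other $Y^i_\beta$. Optimality in these variables, for all players, is equivalent to
$$G=g,\qquad \sum_\alpha g^i_\alpha(H^{i+1}_\alpha-1)=T\quad\text{for all }i.\tag{9}$$
Fix $i$ and drop the superscript $i+1$. Given $G=g$, optimality in $G^i_\alpha$ means that
$$g^i_\alpha(H_\alpha-1)=\sum_\beta\ \sum_{\nu:\ G^i_\alpha\text{ occurs in }J_\nu}\lambda_{\beta\nu}\,b_\nu\,Y_\beta/t_\nu\tag{10}$$
for some $\lambda_{\beta\nu}\in[0,1]$ that equal $1$ if $Y_\beta<t_\nu$ and $0$ if $Y_\beta>t_\nu$.

Each $J_\nu$ contains exactly one $G$-variable of player $i$. Summing (10) over $\alpha$ and using (9) gives
$$T=\sum_{\beta=1}^TY_\beta\sigma_\beta,\qquad\text{where }\sigma_\beta=\sum_\nu\lambda_{\beta\nu}b_\nu/t_\nu.$$
Each $\sigma_\beta$ is a supergradient of $\varphi$ at $Y_\beta$. By (G), every $Y_\beta$ is a grid point, and $\lambda_{\beta\nu}=1$ when $Y_\beta=t_\nu$. Equation (10) then determines $H_\alpha\ge1$ uniquely.

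Conversely, any choice of grid points for the $NT$ variables $Y^i_\beta$ gives a solution of (9) and (10) in this way. The hinge game thus has exactly $M^{NT}=R^{N(N-1)(n-2-2R)}$ equilibria. They are finitely many, hence isolated, and Lemma 4.3 applies. ∎

### 4.4 Equilibria that Survive Perturbation

*Proof of Theorem 4.2.*

**Step 1: the hinge game.** Put
$$R=\lfloor n/\log n\rfloor,\quad M=R^{N-1},\quad \mathcal A=\{cR^h:\ 0\le c<R,\ 0\le h\le N-2\},\quad T=n-2-|\mathcal A|,$$
where $c$ and $h$ range over integers. Player $i$ has variables $G^i_\alpha$ for $\alpha\in\mathcal A$, and $Y^i_\beta$ for $1\le\beta\le T$. Use the grid $t_\nu=2^{\nu-1}$. By expansion in base $R$, there is a product $J^i_\nu$ of one $G$-variable from each opponent of $i$ whose indices sum to $\nu-1$.

The product of $N$ grid points takes at most $NM$ values. So some value $A$ is taken by at least $M^{N-1}/N$ tuples. Define
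$$V_i=\sum_\beta\Big[\sum_\nu b_\nu\min\{J^i_\nu Y^i_\beta,1\}-\frac{3}{4A}\prod_{l=1}^NY^l_\beta\Big]+\sum_{\alpha\in\mathcal A}G^i_\alpha\big(G^{i+1}_\alpha-2^{-\alpha}\big).$$
Optimality in the $G$-variables is equivalent to $G^i_\alpha=2^{-\alpha}$ for all $i$ and $\alpha$. The inner sum over $\nu$ is then $\varphi(Y^i_\beta)$.

Let $\mathcal E$ consist of the points $\bar X$ with this $G$ at which each $(\bar Y^1_\beta,\dots,\bar Y^N_\beta)$ is a tuple of grid points with product $A$. Then
$$|\mathcal E|\ge(M^{N-1}/N)^T=(n!)^{(N-1)^2-o(1)}.$$

Just below a grid point, $y\varphi'(y)$ is close to $1$. Just above it, $y\varphi'(y)$ is close to $\frac12$ or equals $0$. Near $\bar X$, the quantity $\frac{3}{4A}\prod_lY^l_\beta$ is close to $\frac34$. So, for $G=\bar G$ and $Y$ near $\bar Y$,
$$\frac{\partial V_i}{\partial Y^i_\beta}>0\ \text{ if }Y^i_\beta<\bar Y^i_\beta,\qquad \frac{\partial V_i}{\partial Y^i_\beta}<0\ \text{ if }Y^i_\beta>\bar Y^i_\beta.\tag{11}$$
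Hence every point of $\mathcal E$ is an isolated equilibrium. Apply Lemma 4.3, and let $\bar X$ now denote an extended point.

**Step 2: a correspondence whose zeros are equilibria.** In any interval game, take a totally mixed profile with ratios $X$ and choose a maximiser $D$ in (4) for each player. For player $i$, record the $n-1$ numbers
$$\gamma_j-\gamma_*\quad(j\ne0,*),\qquad \sum_jx^i_j\gamma_j-\gamma_*.$$
Let $\Phi(X)$ be the set of resulting vectors. It is nonempty, compact and convex. The feasible set in (4) depends continuously on the data, so $\Phi$ is upper semicontinuous jointly in $X$ and the data. If $0\in\Phi(X)$, then each player's numbers $\gamma_j$ are all equal, so $X$ is an equilibrium by (5).

The vector $\gamma$ is a supergradient of (4) as a function of $x^i$ on the positive orthant, and $\sum_jx^i_j\gamma_j=u_i(x)$. In the game of Step 1, near $\bar X$, identity (8) therefore gives three facts:

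- $\gamma_*=0$;
- for $j\ne0,*$, the number $\gamma_j$ is a positive multiple of a partial supergradient of $V_i$ in $X^i_j$;
- player $i$'s last recorded number has the sign of $V_i+X^{i+1}_*-Z$.

**Step 3: signs on a box.** Take a box centred at $\bar X$. Choose successively a small half-width for the variables $X_*$, a much smaller one for $Y$, and a still smaller one for $G$.

Match $X^{i+1}_*$ with player $i$'s last recorded number. Match $Y^i_\beta$ with the number recorded for that action, and match $G^{i+1}_\alpha$ with the number recorded for the action $G^i_\alpha$. This is a bijection between the variables and the coordinates of $\Phi$.

Each coordinate has strict and opposite signs on the two facets where its matched variable is extreme. For $X_*$ this follows from continuity of $V_i$. For $Y$ it follows from (11) and upper semicontinuity. For $G$ it follows from $\partial V_i/\partial G^i_\alpha=G^{i+1}_\alpha-2^{-\alpha}$. By compactness and upper semicontinuity, these signs persist for all sufficiently close data.

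Negate coordinates of $\Phi$ as needed, so that each is positive on its lower facet and negative on its upper facet. Apply Kakutani's theorem, on the product of the box with a large ball, to
$$(X,\phi)\mapsto\Big(\operatorname*{arg\,max}_{X'\in\text{box}}\langle\phi,X'\rangle\Big)\times\Phi(X).$$
At a fixed point, a positive coordinate of $\phi$ would put $X$ on the facet where that coordinate is negative. A negative coordinate is excluded in the same way. Thus $\phi=0$, and every sufficiently close game has an equilibrium in the box.

Choose the boxes disjoint and so small that each contains only one equilibrium of the original game. Then sufficiently close games have no equilibrium on the boundary of any box, since limits of their equilibria are equilibria. So they have at least $|\mathcal E|$ components. ∎

## 5 Consequences for Computing Equilibria

The system of [12, Theorem 4.2.1] has degree $N$ and $O(N(d+k))$ variables and constraints. For an $n\times n$ game with $k=O(d)$ this is $O(n^2)$, whereas $O(n)$ suffices for a Nash game. The larger size cannot be avoided in general.

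Say that a set *represents* a game if it maps continuously onto the game's equilibrium set, for example by projection.

**Corollary 5.1** *(Size of representations).* Let all players be risk averse.

1. For any numbers of players and actions, there is a game with $k\le4Nd$ that has the following property. If it is represented by a system of degree at most $\kappa\ge2$, with $v$ variables, $c$ weak inequalities and any number of equations, then
$$v+c\ \ge\ \frac{N\lfloor d/2\rfloor}{\log_2(2\kappa)}.$$
2. There are $n\times n$ games with $k=O(n^2)$ such that any bimatrix game whose equilibrium set represents them has $\Omega(n^2)$ actions in total.
3. There are $n\times n$ interval games for which any such bimatrix game has $\Omega(n\log n)$ actions in total. This remains true after any sufficiently small perturbation within the class of interval games.

*Proof.* A continuous image has no more components than its domain. Theorem 3.1(2) with $r=N$ and $k=4Nd$ gives at least $2^{N\lfloor d/2\rfloor}$ components, so (1) follows from (T1).

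By (T1), a bimatrix game with $a$ actions in total has at most $4^{3a}$ equilibrium components. Comparing this with the same example, where $d=2n^2$, gives (2). Comparing it with Theorem 4.2 gives (3). ∎

**Discussion of the Results.** For fixed $N$ and bounded degree, part (1) matches the size of Loizou's system up to a constant factor in the regime $k=O(d)$. It holds even if the competing system has arbitrary real coefficients and is designed for the single game at hand. Parts (2) and (3) show that his reductions to Nash games [12, Section 4.3] cannot be extended to all two-player games while keeping every equilibrium, even if the action sets may grow by a constant factor.

## 6 Conclusions and Future Direction of Research

### 6.1 Conclusions

With the ambiguity set held fixed, moving from risk neutrality to any prescribed risk-averse levels can turn a unique equilibrium into a very large number of isolated ones. For polyhedral supports and fixed numbers of players and actions, we found the exact order of that number. For interval supports we found its exact exponent on the factorial scale, although the corresponding Bayesian and robust games are ordinary Nash games.

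### 6.2 Future Direction of Research

- **Generic interval games.** For equilibria that survive perturbation, we have only shown that the exponent of $n!$ lies between $(N-1)^2$ and $N(N-1)$. For two players it lies between $1$ and $2$.
- **Smaller systems for interval games.** For two players, Theorem 4.1 and (T1) show that bounded-degree systems need size $\Omega(n\log n)$, while the system of [12] has size $O(n^2)$. By Theorem 4.1(1), counting components cannot close this gap.
- **Well-scaled data.** Our examples use numbers of widely different magnitudes. It remains open how many equilibria are possible when all the data are small integers.

## Bibliography

[1] M. Aghassi and D. Bertsimas. Robust game theory. *Mathematical Programming* 107, 2006.

[2] N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics* 223, 1999.

[3] E. Bach, Y. Disser, S. Huiberts and N. Mosis. An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648. Preliminary version in SODA 2026.

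[4] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26, 2001.

[5] D. Bertsimas and M. Sim. The price of robustness. *Operations Research* 52, 2004.

[6] L. J. Billera and R. Ehrenborg. Monotonicity of the cd-index for polytopes. *Mathematische Zeitschrift* 233, 2000.

[7] G. P. Crespi, D. Radi and M. Rocca. Insights on the theory of robust games. arXiv:2002.00225.

[8] B. Gangwani and A. Sinha. Data-driven games with coherent risk measures. arXiv:2605.19302.

[9] J. C. Harsanyi. Games with incomplete information played by "Bayesian" players, I–III. *Management Science* 14, 1967–1968.

[10] C. Ickstadt, T. Theobald and B. von Stengel. Equilibrium numbers in non-square bimatrix games. arXiv:2609.24878.

[11] H. Keiding. On the maximal number of Nash equilibria in an $n\times n$ bimatrix game. *Games and Economic Behavior* 21, 1997.

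[12] N. Loizou. *Distributionally Robust Game Theory.* MSc thesis, Imperial College London, 2015. arXiv:1512.03253.

[13] N. Loizou. Distributionally robust games with risk-averse players. arXiv:1610.00651.

[14] J. Matoušek. *Lectures on Discrete Geometry.* Springer, 2002.

[15] R. D. McKelvey and A. McLennan. The maximal number of regular totally mixed Nash equilibria. *Journal of Economic Theory* 72, 1997.

[16] J. Milnor. On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society* 15, 1964.

[17] J. Nash. Non-cooperative games. *Annals of Mathematics* 54, 1951.

[18] S. Qu, D. Meng, Y. Zhou and Y. Dai. Distributionally robust games with an application to supply chain. *Journal of Intelligent & Fuzzy Systems* 33, 2017.

[19] A. Shapiro, D. Dentcheva and A. Ruszczyński. *Lectures on Stochastic Programming.* SIAM, 2009.

[20] B. von Stengel. New maximal numbers of equilibria in bimatrix games. *Discrete & Computational Geometry* 21, 1999.
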